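\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,a4wide,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\Areg}{A_{\mathrm{reg}}}
\newcommand{\Ow}{\mathcal{O}_\omega}

\title{Regularized Risk Minimizers\\ and the Limits of Risk Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is risk monotonic if an extra training sample never raises its expected risk, whatever the distribution. Loog, Viering, and Mey showed that linear empirical risk minimizers for the squared, absolute, and hinge loss violate this at arbitrarily large sample sizes. We determine how far their theorem extends. Ridge regression with penalty $cn^{-\alpha}$, $c>0$, is monotonic from some sample size on if and only if the inputs are bounded and $0<\alpha<\frac12$. With $c$ large enough, it is then monotonic from the first sample. For the absolute and the hinge loss, every vanishing quadratic penalty fails. Finally, among arbitrary, possibly randomized, learners, one that is both consistent and monotonic exists for any of these losses if and only if the input domain is bounded. The same holds for estimating the variance of a normal density.
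\end{abstract}

\section{Introduction}

The learning curve records a learner's expected risk as a function of the training set size. Anyone who pays for more data would like to know that it does not go up. Loog, Viering, and Mey \cite{lvm} proved that there is no such guarantee for some of the most familiar learners. Their main theorem says that, for linear empirical risk minimization (ERM) under the squared, absolute, or hinge loss, there is no sample size beyond which the curve is nonincreasing for all distributions. They asked whether regularization can help, and whether one can characterize when monotonic behavior is possible.

We answer both questions for the linear problems they consider. First, we extend their theorem from ERM to ERM with a penalty $\lambda_n|h|^2$. For the absolute and the hinge loss, it remains true for every sequence $\lambda_n\to0$. For the squared loss and $\lambda_n=cn^{-\alpha}$, it remains true exactly until the exponent drops below $\frac12$: for $0<\alpha<\frac12$, plain ridge regression is consistent and monotonic for all distributions with bounded inputs, without any assumption on the model or the noise. Second, on unbounded input domains, we extend their theorem from ERM to \emph{every} consistent learner. On bounded domains, we show that this extension is false.

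Section \ref{sect:related} compares these findings with earlier ones and Section \ref{sect:rm} fixes the definitions. Section \ref{sect:th} states the results, all of which are proved in the appendix. Section \ref{sect:ex} illustrates the threshold with a curve available in closed form, and Section \ref{sect:conc} discusses what is left open.

\section{Earlier Work and How Ours Relates}\label{sect:related}

We separate the works that exhibit rising curves from those that rule them out. Broader accounts are given in \cite{review,survey}.

\subsection{Known Nonmonotonic Behavior}

Risk monotonicity was put forward in \cite{open,lvm}. Besides linear ERM \cite[Theorem 2]{lvm}, the negative results there cover maximum likelihood estimation of a normal variance \cite[Theorem 3]{lvm}, and a numerical example shows that a penalty $\lambda_n=0.01/n$ can make matters worse. Chen, Loog, and Krijthe \cite{chen} analyze two of the curves from \cite{lvm} and show that the one for the absolute loss never stops oscillating. Nakkiran et al.\ \cite{nakkiran} give a distribution on which optimally tuned ridge regression deteriorates from $n=1$ to $n=2$. These results concern particular learners. Ours cover whole families of penalties and, on unbounded domains, all consistent learners.

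Our counterexamples take from \cite{lvm} the idea of expanding the expected risk in the probability of a rare point. Placing mass on an uninformative input, as in Lemma \ref{lem:rare}, is also reminiscent of an example of Gr\"unwald and van Ommen \cite{gvo}.

\subsection{Known Monotonicity Guarantees}

Nakkiran et al.\ \cite{nakkiran} prove that ridge regression is monotonic for isotropic Gaussian inputs and a well-specified linear model, if the penalty is at least its optimal, distribution-dependent value. Patil and Du \cite{patil} treat optimally tuned ridge regression for much more general data, in the limit where dimension and sample size grow proportionally. Sellke and Yin \cite{sellke} prove monotonicity of maximum likelihood in well-specified Gaussian and Gamma models. Our guarantee for ridge regression holds at finite sample sizes, for one sequence of penalties and all distributions on the domain.

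Other works design new learners. The wrappers of Viering et al.\ \cite{making} and Mhammedi \cite{mhammedi} are monotonic with high probability. The latter handles general bounded losses and is also monotonic in expectation up to an additive term. Exact monotonicity in expectation was achieved for the zero-one loss by Pestov \cite{pestov} and, through a randomized transformation of an arbitrary multiclass learner, by Bousquet et al.\ \cite{bousquet}. That transformation relabels predictions and so may leave the hypothesis class. Theorem \ref{th:knock} gives exact monotonicity for general losses within the class, though without their rate guarantee. It uses two ideas from \cite{pestov,bousquet}: updating only at a sparse set of sample sizes, and exploiting that a majority vote between symmetric alternatives is no worse than a coin flip.

\section{Risk Monotonicity and Consistency}\label{sect:rm}

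\subsection{Preliminaries}

Let $S_n=(z_1,\ldots,z_n)$ be drawn i.i.d.\ from a distribution $D$ on $\mcZ$. A hypothesis $h\in\mcH$ has risk $R_D(h):=\bbE_{z\sim D}\,\ell(z,h)$, and $R_D^*:=\inf_{h\in\mcH}R_D(h)$. A learner $A$ measurably maps samples to $\mcH$, possibly using independent randomness. Its learning curve is
\[
L_n(D):=\bbE\,R_D(A(S_n)).
\]
We call $D$ \emph{admissible} if every hypothesis has finite risk.

We study the four problems for which \cite{lvm} has negative results, under the same assumptions. In the three \emph{linear problems}, $\mcZ=\mcX\times\mcY\subset\bbR^d\times\bbR$ and $\mcH=\bbR^d$, where $\mcX$ contains an open ball around the origin and $\mcY$ contains a nonzero element. The loss is the squared loss $(x^Th-y)^2$, the absolute loss $|x^Th-y|$, or, with $\mcY=\{-1,+1\}$, the hinge loss $\max(0,1-yx^Th)$. Given penalties $\lambda_n\ge0$, and writing $|\cdot|$ for the Euclidean norm, let
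\[
\Areg(S_n):=\operatorname*{argmin}_{h\in\bbR^d}\ \frac1n\sum_{i=1}^n\ell(z_i,h)+\lambda_n|h|^2 .
\]
Ties are broken by minimum norm, so $\lambda_n\equiv0$ gives the learner of \cite{lvm}. In the \emph{variance problem}, $\mcZ\subset\bbR$ contains an open interval around the origin, the hypotheses are the $\sigma>0$, and $\ell(z,\sigma)=\log(\sqrt{2\pi}\sigma)+z^2/(2\sigma^2)$. There we set $\mcX:=\mcZ$.

\subsection{Notions of Good Behavior}

\begin{definition}[monotonicity, after \cite{lvm}]
A learner is locally monotonic at $n$ if $L_{n+1}(D)\le L_n(D)$ for all admissible $D$. It is weakly monotonic if this holds for all $n$ from some $N$ on, and globally monotonic if it holds for all $n\ge1$.
\end{definition}
Restricting to admissible distributions weakens none of our results. The negative ones use monotonicity only on finitely supported distributions, and for bounded $\mcX$ an inadmissible distribution gives all hypotheses infinite risk.

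A learner that ignores its data is monotonic, so we also want it to learn.
\begin{definition}[consistency]
A learner is consistent at $D$ if $L_n(D)\to R_D^*$. It is consistent if this holds at every admissible $D$.
\end{definition}

\section{Theoretical Results}\label{sect:th}

\subsection{Learners that Behave}

\paragraph{Ridge regression with a slowly vanishing penalty.} Our main positive result needs a bound on the inputs and nothing else.

\begin{theorem}\label{th:ridge}
For every $d$ there is a constant $K_d$ with the following property. Take the squared loss, let $|x|\le r$ on $\mcX$, let $0<\alpha<\frac12$, and put $\delta:=\min(\alpha,\frac12-\alpha)$. Then $\Areg$ is locally monotonic at every $n$ for which
\[
\lambda_{n+1}=\Big(\frac{n}{n+1}\Big)^{\alpha}\lambda_n
\qquad\text{and}\qquad
\sqrt n\,\lambda_n\ge\frac{K_dr^2}{\delta^2}.
\]
In particular, with $\lambda_n=cn^{-\alpha}$, it is weakly monotonic for every $c>0$ and globally monotonic for $c\ge K_dr^2/\delta^2$. In both cases, $L_n(D)-R_D^*=O(n^{-2\alpha})$ for each admissible $D$.
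\end{theorem}

\begin{remark}
The ball around the origin is not used here, so a penalized intercept is covered by appending a constant feature. As the first statement concerns a single step, $\alpha$ may also vary with $n$.
\end{remark}

Risk bounds cannot give such a result, since the gain from one sample can be arbitrarily small. The proof instead splits $L_n-L_{n+1}$ into a gain in bias, proportional to $\alpha$, a gain in variance, proportional to $\frac12-\alpha$, and remainders. It then shows that the remainders are small \emph{relative to the gains}, uniformly in $D$.

\paragraph{A knockout tournament for general losses.} For other losses, we draw hypotheses from a prior and let them compete in pairs on fresh data. The two sides of a match are identically distributed, so any rule that favors the better side lowers the expected risk.

\begin{theorem}\label{th:knock}
Let $\mcZ$, $\mcH$, and $\ell$ be arbitrary. Let $\mcH_0\subset\mcH$ be a nonempty countable set with $\sup_z|\ell(z,h)-\ell(z,h')|<\infty$ for all $h,h'\in\mcH_0$. Then there is a globally monotonic randomized learner with values in $\mcH_0$ for which $L_n(D)$ is finite and tends to $\inf_{h\in\mcH_0}R_D(h)$, for every admissible $D$.
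\end{theorem}

\subsection{Learners that Cannot Behave}

\paragraph{Squared loss.} Here the counterexamples put almost all of their mass on the input $0$. Let $e_1$ be the first unit vector.

\begin{lemma}\label{lem:rare}
Take the squared loss. Let $t$ be a nonzero random variable with finitely many values and $te_1\in\mcX$, and put
\[
g_n:=\frac{t}{t^2+n\lambda_n},\qquad
\Phi_n:=n\big(\bbE[t^2]\,\bbE[g_n^2]-2\,\bbE[t]\,\bbE[g_n]\big).
\]
If $\Phi_{n+1}>\Phi_n$, then $\Areg$ is not locally monotonic at $n$.
\end{lemma}

\begin{theorem}\label{th:fast}
Take the squared loss. If $\sqrt{n+1}\,\lambda_{n+1}\le\sqrt n\,\lambda_n$, or if $\lambda_{n+1}>\lambda_n$, then $\Areg$ is not locally monotonic at $n$. If the penalty is constant, then $\Areg$ is not weakly monotonic.
\end{theorem}

\paragraph{Absolute loss and hinge loss.} For these losses, slow decay does not help.

\begin{theorem}\label{th:kink}
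Take the absolute or the hinge loss. There is a $\bar\lambda>0$, depending only on $\mcZ$, such that $\Areg$ is not locally monotonic at any $n\ge10$ with $\lambda_{n+1}<\lambda_n\le\bar\lambda$ or $\lambda_{n+1}=\lambda_n=0$. Hence it is not weakly monotonic for any sequence $\lambda_n\to0$.
\end{theorem}

The case $\lambda_n\equiv0$ of Theorems \ref{th:fast} and \ref{th:kink} is Theorem 2 of \cite{lvm}.

\paragraph{Arbitrary learners on unbounded domains.} A learner that sees one point near the origin over and over must eventually fit it. This is costly if a remote point has not yet appeared, and monotonicity forces the learner to pay that cost at the earlier sample sizes too.

\begin{theorem}\label{th:all}
Take any of the four problems with $\mcX$ unbounded. Let a possibly randomized learner be consistent at every point mass with nonzero input, and suppose $L_{n+1}(D)\le L_n(D)$ for all $n\ge N$ and all two-point distributions $D$. Then there is an admissible $D$ with $L_n(D)=\infty$ for every $n\ge N$.
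\end{theorem}

\subsection{The Boundary Between the Two}

The positive and negative results combine into two characterizations.

\begin{corollary}\label{cor:ridge}
Take the squared loss and $\lambda_n=cn^{-\alpha}$ with $c\ge0$ and $\alpha\in\bbR$. Then $\Areg$ is weakly monotonic if and only if $\mcX$ is bounded, $c>0$, and $0<\alpha<\frac12$.
\end{corollary}

\begin{corollary}\label{cor:all}
In each of the four problems, a possibly randomized learner that is consistent and weakly monotonic exists if and only if $\mcX$ is bounded. In that case it can be taken globally monotonic and, for the squared loss, deterministic.
\end{corollary}

\section{An Exact Example}\label{sect:ex}

Let $d=1$ and $y=1$, and let $x=\pm t$ with probabilities $(1\pm\mu)/2$. Ridge regression returns the sample mean of $x$ divided by $t^2+\lambda_n$, so
\[
L_n(D)-R_D^*=\mu^2\Big(\frac{\lambda_n}{t^2+\lambda_n}\Big)^2+\frac{(1-\mu^2)\,t^4}{(\sqrt n\,t^2+\sqrt n\,\lambda_n)^2}.
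\]
The first term falls when $\lambda_n$ does. The second falls for all $t$ when $\sqrt n\,\lambda_n$ grows. For $\mu=0$ and $\lambda_n=cn^{-\alpha}$ with $\alpha>\frac12$, the curve rises all the way up to $n=((2\alpha-1)c/t^2)^{1/\alpha}$, which is arbitrarily late for small $t$. Theorem \ref{th:ridge} says that, strictly between the exponents $0$ and $\frac12$, no distribution in any dimension creates a further obstruction once $\sqrt n\,\lambda_n$ is large.

\section{Discussion and Conclusion}\label{sect:conc}

The three losses behave alike under ERM, but differ under regularization. With bounded inputs, least squares is repaired by a penalty that vanishes slowly enough, and its excess risk on a fixed distribution can then decay almost as fast as $1/n$. Support vector machines and least absolute deviations are repaired by no vanishing quadratic penalty, although other consistent learners for their losses are monotonic. With unbounded inputs, no consistent learner is.

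Our results have limitations. We have not computed $K_d$ and do not know how it must depend on $d$. The tournament is randomized and wasteful with data, and we prove no rate for it. Is there a practical, deterministic, and consistent monotonic learner for the hinge loss? Lastly, the distribution in Theorem \ref{th:all} has heavy tails, which leaves open what is possible on unbounded domains under stronger moment assumptions.

\begin{thebibliography}{99}
\bibitem{lvm} M.~Loog, T.~Viering, and A.~Mey. Minimizers of the empirical risk and risk monotonicity. In \emph{NeurIPS}, 2019. arXiv:1907.05476.
\bibitem{review} T.~Viering and M.~Loog. The shape of learning curves: a review. arXiv:2103.10948, 2021.
\bibitem{survey} M.~Loog and T.~Viering. A survey of learning curves with bad behavior. arXiv:2211.14061, 2022.
\bibitem{open} T.~Viering, A.~Mey, and M.~Loog. Open problem: Monotonicity of learning. In \emph{COLT}, pages 3198--3201, 2019.
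\bibitem{chen} Z.~Chen, M.~Loog, and J.~H.~Krijthe. Explaining two strange learning curves. In \emph{BNAIC/BeNeLearn}, 2022.
\bibitem{nakkiran} P.~Nakkiran, P.~Venkat, S.~Kakade, and T.~Ma. Optimal regularization can mitigate double descent. arXiv:2003.01897, 2020.
\bibitem{gvo} P.~Gr\"unwald and T.~van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Analysis}, 12(4), 2017.
\bibitem{patil} P.~Patil and J.-H.~Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496, 2023.
\bibitem{sellke} M.~Sellke and S.~Yin. On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220, 2025.
\bibitem{making} T.~Viering, A.~Mey, and M.~Loog. Making learners (more) monotone. arXiv:1911.11030, 2019.
\bibitem{mhammedi} Z.~Mhammedi. Risk monotonicity in statistical learning. In \emph{NeurIPS}, 2021. arXiv:2011.14126.
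\bibitem{pestov} V.~Pestov. A universally consistent learning rule with a universally monotone error. \emph{Journal of Machine Learning Research}, 23(157):1--27, 2022.
\bibitem{bousquet} O.~Bousquet, A.~Daniely, H.~Kaplan, Y.~Mansour, S.~Moran, and U.~Stemmer. Monotone learning. In \emph{COLT}, pages 842--866, 2022.
\bibitem{mourtada} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360, 2022.
\end{thebibliography}

\appendix
\section*{Proofs}

Notation introduced in a proof is local to it. We omit $D$ where it is fixed.

\subsection*{Theorem \ref{th:ridge}}

The basic tools, exchangeability and leave-one-out identities, are standard for ridge regression (see, e.g., \cite{mourtada}).

Dividing inputs by $r$ and penalties by $r^2$, assume $r=1$. Fix an admissible $D$, so that $\bbE y^2<\infty$, and put
\[
m:=n+1,\qquad\lambda:=\lambda_n,\qquad\kappa:=1/\lambda,\qquad\tau:=\kappa/\sqrt n .
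\]
We will take $K_d\ge1$. Then $\tau\le1$, $\kappa/n\le\tau$, and $\kappa^2/n\le\tau$. The constants $C$, and those hidden in $\lesssim$, depend only on $d$ and, where one appears, on an integer $k$. They do not depend on $D$, $n$, $\lambda$, or $\alpha$. Matrix norms are operator norms.

\paragraph{Step 1: coordinates.} Denote the original inputs by $\bar x$, and let $\Sigma:=\bbE\,\bar x\bar x^T$ and $W:=(\Sigma+\lambda I)^{-1/2}$. We use the inputs $x:=W\bar x$ and multiply hypotheses by $W^{-1}$, which leaves predictions unchanged. With $P:=\bbE\,xx^T$ and $Q:=\lambda W^2\succ0$, the penalty at size $n$ becomes $h^TQh$, and
\[
P+Q=I,\qquad|x|^2\le\kappa,\qquad\|P\|\le\min(1,\kappa),\qquad\bbE|x|^2\le d .
\]
Write $|u|_P^2:=u^TPu$. With empty sums equal to zero, define
\[
\hat\Sigma:=\frac1n\sum_{j=2}^n\bar x_j\bar x_j^T,\qquad
\Gamma:=\kappa\|\hat\Sigma-\Sigma\|,\qquad
\omega:=1+\Gamma,\qquad
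B:=nQ+\sum_{j=2}^nx_jx_j^T .
\]
Define $\Gamma_0$, $\omega_0$, and $B_0$ in the same way with the sums starting at $j=3$. Then $\Gamma\le\Gamma_0+\tau$ and $\omega\le2\omega_0$. Hoeffding's inequality, applied to each matrix entry, gives $\bbE\,\Gamma_0^k\lesssim\tau^k$, and so $\bbE\,\omega_0^k\lesssim1$. Since $\Sigma+\lambda I\preceq\hat\Sigma+\lambda\omega I\preceq\omega(\hat\Sigma+\lambda I)$, and likewise for the shorter sum,
\begin{equation}\label{eq:inv}
\|B^{-1}\|\le\omega/n,\qquad\|B_0^{-1}\|\le\omega_0/n .
\end{equation}
Also, $G:=B/n-I=W(\hat\Sigma-\Sigma)W$ satisfies $\|G\|\le\Gamma$.

Next, let
\[
\theta:=\bbE\,xy,\qquad\varepsilon:=y-x^T\theta,\qquad b:=\bbE\,x\varepsilon=Q\theta,\qquad\xi:=x\varepsilon-b .
\]
Then $\bbE\,\xi=0$ and $R(\theta+u)-R(\theta)=|u|_P^2-2b^Tu$. Put
\[
v^2:=\bbE\big[\varepsilon^2|x|_P^2\big],\qquad s^2:=|b|^2+v^2/n,\qquad\eta:=\bbE\big[|x|^2|\xi|\big]/n .
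\]
We will show that
\begin{equation}\label{eq:goal}
L_n-L_m\ge(\delta-C\sqrt\tau)\,s^2/n .
\end{equation}
The hypothesis says $\tau\le\delta^2/K_d$, so this gives local monotonicity with $K_d:=\max(1,C^2)$.

Almost surely $x$ lies in the range of $P$, and so $|x|^2\le|x|_P\,(x^TP^+x)^{1/2}$, where $P^+$ is the pseudo-inverse. As $\bbE\,x^TP^+x\le d$, Cauchy--Schwarz gives $\bbE[|x|^2|\varepsilon|]\le\sqrt d\,v$. Therefore
\begin{equation}\label{eq:eta}
\eta\le\big(\sqrt{\kappa d}\,v+\kappa|b|\big)/n\lesssim\sqrt\tau\,s .
\end{equation}

\paragraph{Step 2: an exact decomposition.} Define $\beta$ by $n+\beta=m\lambda_m/\lambda=m(n/m)^\alpha$, and let $g:=1-\beta$. Then $\beta>0$, and $(1-1/m)^\alpha\le1-\alpha/m$ gives $g\ge\alpha$. Set
\[
U:=x_mx_m^T+\beta Q,\qquad M:=B+x_1x_1^T,\qquad M':=M+U,
\]
and $F:=M^{-1}PM^{-1}$, $F':=M'^{-1}PM'^{-1}$. By the normal equations, the ridge solutions at sizes $n$ and $m$ are
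\[
\theta+M^{-1}\sum_{i=1}^n\xi_i\qquad\text{and}\qquad\theta+M'^{-1}\Big(\sum_{i=1}^m\xi_i+gb\Big).
\]
The matrix $M$ is symmetric in the first $n$ samples, and $M'$ in all $m$. Hence
\begin{align}
L_n-R(\theta)&=\bbE\big[n\,\xi_1^TF\xi_1+n(n-1)\,\xi_1^TF\xi_2-2n\,b^TM^{-1}\xi_1\big],\label{eq:Ln}\\
L_m-R(\theta)&=\bbE\big[m\,\xi_1^TF'\xi_1+mn\,\xi_1^TF'\xi_2-2m\,b^TM'^{-1}\xi_1\big]\notag\\
&\quad+\bbE\big[2gm\,b^TF'\xi_1+g^2b^TF'b-2g\,b^TM'^{-1}b\big].\notag
\end{align}
All terms are integrable, because the inverses are bounded and $\bbE|\xi|^2<\infty$. Substituting
\begin{equation}\label{eq:sub}
\xi_1^TF\xi_1=\varepsilon_1^2\,x_1^TFx_1-2b^TF\xi_1-b^TFb,
\end{equation}
and the same for $F'$, we find $L_n-L_m=T_1+\dots+T_6$, where
\begin{align*}
T_1&:=2g\,\bbE\,b^TM'^{-1}b,\\
T_2&:=\bbE\,\varepsilon_1^2\,x_1^T(nF-mF')x_1,\\
T_3&:=\bbE\,b^T\big(n(F'-F)+(1-g^2)F'\big)b,\\
T_4&:=2\,\bbE\,b^T(\beta mF'-nF)\xi_1,\\
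T_5&:=2\,\bbE\,b^T\big(n(M'^{-1}-M^{-1})+M'^{-1}\big)\xi_1,\\
T_6&:=\bbE\,\xi_1^T\big(n(n-1)(F-F')-2nF'\big)\xi_2 .
\end{align*}
We have $\bbE M'=nI+P+\beta Q\preceq mI$. Using $b^TM'^{-1}b\ge2b^Tu-u^TM'u$ with $u=b/m$ gives
\begin{equation}\label{eq:T1}
T_1\ge2g|b|^2/m\ge\alpha|b|^2/n .
\end{equation}

\paragraph{Step 3: the remainders.} Consider the maps $Y\mapsto Y^{-1}$ and $Y\mapsto Y^{-1}PY^{-1}$ on the symmetric matrices $Y\succeq B_0$. By \eqref{eq:inv} and the product rule, their $k$th derivatives have norms
\[
\lesssim(\omega_0/n)^{k+1}\qquad\text{and}\qquad\lesssim\|P\|(\omega_0/n)^{k+2},
\]
respectively. A $k$-fold mixed difference with positive semi-definite increments is an integral of the $k$th derivative. It thus obeys the same bound, multiplied by the norms of the increments.

For a function of $M$ and $M'$, let $\nabla_i$ denote its value minus its value when $x_ix_i^T$ is deleted from these matrices. The subtracted value does not depend on $z_i$, and $\bbE\,\xi_i=0$. So we may apply $\nabla_1$ to the matrices in $T_4$ and $T_5$, and $\nabla_1\nabla_2$ to the one in $T_6$, without changing the expectations. Passing from $M$ to $M'$ is one more difference, with increment $U$. The four resulting matrices in $T_3,\ldots,T_6$ have norms at most $C\omega_0^5$ times
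\[
\frac{\|P\|(1+\|U\|)}{n^2},\qquad
\frac{|x_1|^2}{n^2},\qquad
\frac{|x_1|^2(1+\|U\|)}{n^2},\qquad
\frac{|x_1|^2|x_2|^2(1+\mathbf 1_{n\ge2}\|U\|)}{n^3}.
\]
The indicator appears because $n(n-1)=0$ for $n=1$. Now $\omega_0$, $z_1$, and $U$ are independent, and $\bbE\|U\|\le d+1$. The sample $z_2$ is independent of $(\omega_0,z_1)$ and, for $n\ge2$, of $(\omega_0,z_1,U)$. With \eqref{eq:eta} and $\|P\|/n\le\tau$, it follows that
\begin{equation}\label{eq:rem}
|T_3|+|T_4|+|T_5|+|T_6|\lesssim\frac{\tau|b|^2+|b|\eta+\eta^2}{n}\lesssim\frac{\sqrt\tau\,s^2}{n}.
\end{equation}

\paragraph{Step 4: the variance term.} Condition on $z_1$ and write $x:=x_1$. We need errors relative to $|x|_P$, which may be far smaller than $|x|$. For a random vector $u$, write $u=\Ow(\rho)$ if
\[
\bbE\big[\omega^k|u|^2\big]\lesssim\rho^2|x|_P^2\qquad\text{for every integer }k\ge0 .
\]
This property is preserved by sums, and by multiplication with random matrices or scalars whose norm is at most a constant times a fixed power of $\omega$. We use two further facts.

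\emph{(i) If $u$ is nonrandom and $|u|_P\le|x|_P$, then $Gu=\Ow(\sqrt\tau)$.} Indeed, $G=\hat P-P$ with $\hat P:=\frac1n\sum_{j=2}^nx_jx_j^T$. So $nGu$ is the sum of $-Pu$ and $n-1$ independent centered vectors. Each of these $n$ vectors has second moment at most $\kappa|u|_P^2$, whence $\bbE|Gu|^2\le\tau|u|_P^2$. Moreover, $\|\hat P\|\le\omega$ and $\omega^k-1\le k\Gamma\omega^{k-1}$, so
\[
(\omega^k-1)|Gu|^2\le2k\,\Gamma\omega^k\big(u^T\hat Pu+|u|_P^2\big).
\]
Here $\bbE[\Gamma\omega^k]\lesssim\tau$. For $n=1$ we have $\hat P=0$. For $n\ge2$, symmetry in $x_2,\ldots,x_n$ and the independence of $x_2$ and $\Gamma_0$ give
\[
\bbE\big[\Gamma\omega^k\,u^T\hat Pu\big]\le\bbE\big[\Gamma\omega^k(x_2^Tu)^2\big]\le\bbE\big[(\Gamma_0+\tau)(2\omega_0)^k\big]\,|u|_P^2\lesssim\tau|u|_P^2 .
\]
This proves (i).

\emph{(ii) Let $V:=x_mx_m^T-P$. If $u$ is a function of $x_2,\ldots,x_n$ and $P^{1/2}u=\Ow(1)$, then $Vu=\Ow(\sqrt\kappa)$.} Indeed, given $x_2,\ldots,x_n$, the vector $Vu$ has mean zero and second moment at most $\kappa|u|_P^2$.

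Put $B':=B+U$, $t:=x^TB^{-1}x$, and $t':=x^TB'^{-1}x$. From \eqref{eq:inv}, $B'\succeq B$, and $\|U\|\le\kappa+1$, we get
\begin{equation}\label{eq:t}
0\le t'\le t\le\tau\omega,\qquad t-t'=x^TB'^{-1}UB^{-1}x\le\frac{\kappa(\kappa+1)\omega^2}{n^2}\le\frac{2\tau\omega^2}{n}.
\end{equation}
Let $a:=nM^{-1}x$ and $a':=nM'^{-1}x$. The Sherman--Morrison formula gives
\[
a=\frac{x-e}{1+t}\quad\text{with}\quad e:=(I+G)^{-1}Gx,\qquad\text{and}\qquad a'=\frac{1+t}{1+t'}\,B'^{-1}Ba .
\]
By (i) and \eqref{eq:inv}, $e=\Ow(\sqrt\tau)$. Hence $P^{1/2}(a-x)=\Ow(\sqrt\tau)$, so that
\begin{equation}\label{eq:a}
P^{1/2}a=\Ow(1),\qquad\bbE|a|_P^2\ge(1-C\sqrt\tau)|x|_P^2 .
\end{equation}

The matrix $J:=n(nI+P+\beta Q)^{-1}$ commutes with $P$. Since $\beta I\preceq P+\beta Q\preceq I$, we have $\|J\|\le n/(n+\beta)$ and $\|n(I-J)\|\le1$. From $B=nI+nG$, $B'=nJ^{-1}+nG+V$, and $B'^{-1}=B^{-1}-B'^{-1}UB^{-1}$, we obtain the identity
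\[
B'^{-1}Ba=Ja-w+B'^{-1}G\,n(I-J)a+B'^{-1}Uw,\qquad w:=B^{-1}VJa .
\]
We bound the last three terms on the right.
\begin{itemize}
\item By (ii), $w=\Ow(\sqrt\kappa/n)$.
\item By (i) with $u=n(I-J)x$, together with $e=\Ow(\sqrt\tau)$, we have $G\,n(I-J)a=\Ow(\sqrt\tau)$. So the third term is $\Ow(\sqrt\tau/n)$.
\item The fourth term is $\Ow((\kappa+1)\sqrt\kappa/n^2)$. This is $\Ow(\sqrt\tau/n)$, because $(\kappa+1)/\sqrt n\le2$ and $\kappa/n\le\tau$.
\end{itemize}
In particular, $P^{1/2}B'^{-1}Ba=\Ow(1)$. By \eqref{eq:t}, the factor $(1+t)/(1+t')$ is within $2\tau\omega^2/n$ of $1$. Thus
\[
P^{1/2}a'=P^{1/2}(Ja-w)+\Ow(\sqrt\tau/n).
\]
Given $x_2,\ldots,x_n$, the vector $a$ is fixed and $w$ has mean zero. So $\bbE|Ja-w|_P^2=\bbE|Ja|_P^2+\bbE|w|_P^2$, where $\bbE|w|_P^2\lesssim\tau|x|_P^2/n$. By Cauchy--Schwarz,
\[
\bbE|a'|_P^2\le\Big(\frac n{n+\beta}\Big)^2\bbE|a|_P^2+\frac{C\sqrt\tau}{n}|x|_P^2 .
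\]
The threshold $\frac12$ now enters through
\[
\frac mn\Big(\frac n{n+\beta}\Big)^2=\Big(\frac nm\Big)^{1-2\alpha}\le1-\frac{1-2\alpha}m\le1-\frac{\frac12-\alpha}{n}.
\]
Combining the last two displays with \eqref{eq:a},
\[
\bbE\,x^T(nF-mF')x=\frac1n\Big(\bbE|a|_P^2-\frac mn\bbE|a'|_P^2\Big)\ge\Big(\frac12-\alpha-C\sqrt\tau\Big)\frac{|x|_P^2}{n^2}.
\]
Multiplying by $\varepsilon_1^2$ and averaging over $z_1$ gives $T_2\ge(\frac12-\alpha-C\sqrt\tau)v^2/n^2$. With \eqref{eq:T1} and \eqref{eq:rem}, this proves \eqref{eq:goal}.

\paragraph{Step 5: power laws.} For $\lambda_n=cn^{-\alpha}$, the quantity $\sqrt n\,\lambda_n$ increases from $c$ to infinity. This gives the claims on weak and global monotonicity.

For the rate, take $n$ so large that $\tau\le1$ and insert \eqref{eq:sub} into \eqref{eq:Ln}. By \eqref{eq:a}, $n\,\bbE\,\varepsilon_1^2x_1^TFx_1\lesssim v^2/n$. The term $-n\,b^TFb$ is nonpositive, and differencing as in Step 3 bounds the others by $C(\eta^2+|b|\eta)$. So $L_n-R(\theta)\lesssim s^2$. If $\Sigma=0$, all hypotheses have the same risk. Otherwise, let $\sigma$ be the least positive eigenvalue of $\Sigma$, and let $h^*$ be the minimum-norm risk minimizer in the original coordinates. There, $\theta$ corresponds to $(\Sigma+\lambda I)^{-1}\Sigma h^*$. Diagonalizing $\Sigma$ shows that $R(\theta)-R^*$ and $|b|^2$ are both at most $\lambda^2|h^*|^2/\sigma$. Also $|x|_P^2\le1/\sigma$ almost surely, so $v^2\le R(\theta)/\sigma$. Hence $L_n-R^*=O(\lambda_n^2+1/n)=O(n^{-2\alpha})$.\hfill$\square$

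\subsection*{Theorem \ref{th:knock}}

Enumerate $\mcH_0=\{h_1,h_2,\ldots\}$ and let $\Lambda(h):=1+\sup_z|\ell(z,h)-\ell(z,h_1)|$. Let $\pi(h_i)$ be proportional to $2^{-i}/\Lambda(h_i)$, so that $\mu:=\bbE_\pi\Lambda<\infty$.

We define a random hypothesis $w_t$ that uses $n_t$ samples, where $n_0:=0$ and $n_{t+1}:=2n_t+9^t$. Draw $w_0$ from $\pi$. To obtain $w_{t+1}$, generate two independent copies $h$ and $h'$ of $w_t$ from disjoint data. Each of the remaining $9^t$ samples $z$ independently votes for $h$ with probability
\[
\frac12+\frac{\ell(z,h')-\ell(z,h)}{2(\Lambda(h)+\Lambda(h'))},
\]
and otherwise for $h'$. The majority winner is $w_{t+1}$. Given $n$ samples, the learner outputs $w_t$ for the largest $t$ with $n_t\le n$.

Fix an admissible $D$. As $w_t$ is one of $2^t$ draws from $\pi$, we have $\bbE\Lambda(w_t)\le2^t\mu$, so $r_t:=\bbE R(w_t)$ is finite. Condition on $h$ and $h'$, and suppose $\Delta:=|R(h)-R(h')|>0$. Coded as $\pm1$, the votes are i.i.d.\ with mean $\gamma:=\Delta/(\Lambda(h)+\Lambda(h'))$ in favor of the better hypothesis. Their number is odd, so the worse one wins with probability $p\le\frac12$. Chebyshev's inequality also gives $p\le\sqrt p\le3^{-t}/\gamma$. Hence
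\begin{equation}\label{eq:duel}
r_t-r_{t+1}=\bbE\big[(\tfrac12-p)\Delta\big]\ge\max\big(0,\ \tfrac12\bbE\Delta-2\mu(\tfrac23)^t\big),
\end{equation}
which proves global monotonicity.

Let $c>\inf_{\mcH_0}R$ and $p_t:=\Pr(R(w_t)\le c)$, so that $p_0>0$. The better side wins with probability at least $\frac12$, and so $p_{t+1}\ge p_t^2+p_t(1-p_t)=p_t$. By independence, $\bbE\Delta\ge p_t\,\bbE\max(0,R(h')-c)\ge p_0(r_t-c)$. If $\lim r_t>c$, the left side of \eqref{eq:duel} would tend to zero while the right side would not. Hence $\lim r_t\le c$ for every such $c$.\hfill$\square$

\subsection*{Lemma \ref{lem:rare}}

Fix a nonzero $y\in\mcY$. Let $D_q$ produce $(te_1,y)$ with probability $q$ and $(0,y)$ otherwise. Then
\[
R_{D_q}(uye_1)=y^2+qy^2\big(u^2\,\bbE[t^2]-2u\,\bbE[t]\big),\qquad u\in\bbR .
\]
The learner always returns a multiple of $e_1$, from a finite set that does not depend on $q$. It returns $0$ if all inputs are zero, and $g_nye_1$ if exactly one is not. The latter event has probability $nq+O(q^2)$, and the remaining samples have probability $O(q^2)$. Thus $L_n(D_q)=y^2+q^2y^2\Phi_n+O(q^3)$, and likewise for $n+1$. Take $q$ small.\hfill$\square$

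\subsection*{Theorem \ref{th:fast}}

Choose $t_0>0$ with $[-t_0,t_0]e_1\subset\mcX$. For $t$ uniform on $\{-t_0,t_0\}$,
\[
\Phi_n=\frac{t_0^4}{(t_0^2/\sqrt n+\sqrt n\,\lambda_n)^2}.
\]
If $\sqrt{n+1}\,\lambda_{n+1}\le\sqrt n\,\lambda_n$, then $\Phi_{n+1}>\Phi_n$, and Lemma \ref{lem:rare} applies.

At a point mass on $(x,y)$ with $x\ne0$, we have
\begin{equation}\label{eq:point}
L_n=y^2\lambda_n^2/(|x|^2+\lambda_n)^2 .
\end{equation}
For $y\neq0$ this is strictly increasing in $\lambda_n$, which settles the case $\lambda_{n+1}>\lambda_n$.

The constant penalty $0$ falls under the first case, so let $\lambda_n\equiv c>0$. Then $\Phi_n=\phi(1/n)$, where
\[
\phi(u):=u\,\bbE[t^2]\,\bbE\frac{t^2}{(ut^2+c)^2}-2\,\bbE[t]\,\bbE\frac t{ut^2+c},\qquad
\phi'(0)=\frac{\bbE[t^2]^2+2\,\bbE[t]\,\bbE[t^3]}{c^2}.
\]
Let $t=-t_0$ with probability $\epsilon^2$ and $t=\epsilon t_0$ otherwise. The last numerator is $t_0^4(-2\epsilon^3+O(\epsilon^4))$, which is negative for small $\epsilon>0$. Then $\Phi_{n+1}>\Phi_n$ for all large $n$.\hfill$\square$

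\subsection*{Theorem \ref{th:kink}}

All points will have output $1$. For the absolute loss this is no restriction: given a nonzero $y\in\mcY$, replace $h$ by $h/y$ and $\lambda_n$ by $|y|\lambda_n$. All inputs will lie on the first axis. The solutions then do so as well, and we treat both as scalars. Fix $b>0$ with $[-b,b]e_1\subset\mcX$ and set $\bar\lambda:=b^2/16$. Let $n$ be as in the theorem, and let $\nu$ stand for either $n$ or $n+1$.

For each loss, we will choose $a\in(0,b)$, $\gamma>0$, an integer $k\in[1,n]$, and thresholds $t_{n+1}\le t_n=(k-1)/n$. The solutions will be expressed through
\[
\psi_\nu(u):=\min\Big(\frac1a-\frac1b,\ \frac{\gamma u}{2\lambda_\nu}\Big)\quad\text{for }u>0,\qquad\psi_\nu(u):=0\quad\text{for }u\le0,
\]
where division by $\lambda_\nu=0$ gives $+\infty$.

\paragraph{Absolute loss.} Let the input be $a$ with probability $q$ and $b$ otherwise. Put $\gamma:=a+b$ and $t_\nu:=(b+2\lambda_\nu/b)/\gamma$. As $a$ ranges over $(b/2,b)$, the number $nt_n$ covers an open subinterval of $(0,3n/4)$ of length at least $n/6>1$. Choose $a$ to make it an integer $k-1$.

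Consider a sample of size $\nu$ with $i$ copies of $a$. The objective has left derivative at most $-a+b/8<0$ at $1/b$, and it is increasing beyond $1/a$. On $(1/b,1/a)$, its derivative is $2\lambda_\nu(h-1/b)-\gamma(i/\nu-t_\nu)$. So the learner returns $1/b+\psi_\nu(i/\nu-t_\nu)$. For $q<\frac12$, the risk is minimal at $1/b$ and has slope $\sigma_q:=(1-q)b-qa>0$ on $[1/b,1/a]$.

\paragraph{Hinge loss.} Let the input be $a$, $-a$, and $b$ with probabilities $q$, $2q$, and $1-3q$. Put $\gamma:=a$ and $t_\nu:=2\lambda_\nu/(ab)$. If $\lambda_n=0$, take $k:=1$ and $a:=b/2$. Otherwise take
\[
k:=\lfloor2n\lambda_n/b^2\rfloor+2,\qquad a:=\frac{2n\lambda_n}{b(k-1)}<b .
\]
In both cases, $nt_n=k-1$ and $k\le n/8+2$.

Consider a sample with $i$ copies of $a$ and $j$ copies of $-a$, where $i+j\le k+1$. The left derivative of the objective at $1/b$ is at most
\[
-b+2b(i+j)/\nu+b/8\le b\,(-5/8+6/n)<0 .
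\]
The objective is nondecreasing beyond $1/a$, and on $(1/b,1/a)$ its derivative is $2\lambda_\nu(h-1/b)-\gamma((i-j)/\nu-t_\nu)$. So the learner returns $1/b+\psi_\nu((i-j)/\nu-t_\nu)$. For small $q$, the risk is minimal at $1/b$ and has slope $\sigma_q:=qa$ on $[1/b,1/a]$. Samples with $i+j>k+1$ have probability $O(q^{k+2})$, so they add $O(\sigma_qq^{k+1})$ to the expected excess risk.

\paragraph{Both losses.} Among samples of size $n$ with at most $k$ inputs different from $b$, only those with exactly $k$ copies of $a$ have positive excess risk. At size $n+1$, we keep only the samples with $k$ copies of $a$ and all other inputs $b$, as the excess risk is nonnegative. Thus, for $q\to0$,
\begin{align*}
L_n-R^*&=\sigma_qq^k\Big[\binom nk\psi_n\Big(\frac1n\Big)+O(q)\Big],\\
L_{n+1}-R^*&\ge\sigma_qq^k\Big[\binom{n+1}k\psi_{n+1}\Big(\frac k{n+1}-t_{n+1}\Big)+O(q)\Big].
\end{align*}
Let $\rho:=\binom nk/\binom{n+1}k=(n+1-k)/(n+1)\in(0,1)$. Then $\frac k{n+1}-t_{n+1}\ge\frac k{n+1}-\frac{k-1}n=\frac\rho n$. By the assumption on the penalties,
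\[
\frac1\rho\,\psi_{n+1}\Big(\frac\rho n\Big)=\min\Big(\frac{1/a-1/b}{\rho},\ \frac\gamma{2n\lambda_{n+1}}\Big)>\min\Big(\frac1a-\frac1b,\ \frac\gamma{2n\lambda_n}\Big)=\psi_n\Big(\frac1n\Big).
\]
Hence $L_{n+1}>L_n$ for small $q$. Finally, a nonnegative sequence tending to zero is eventually zero or decreases strictly infinitely often. This gives the last claim.\hfill$\square$

\subsection*{Theorem \ref{th:all}}

We construct two-point distributions $D_1,D_2,\ldots$ with ever larger expected risk and, as in the usual proofs of uniform boundedness, combine them into $D:=\sum_{i\ge1}2^{-i}D_i$.

\paragraph{Linear problems.} Let $p:=2$ for the squared loss and $p:=1$ otherwise, and fix a nonzero $y\in\mcY$. All three losses are at least $(|y|/2)^p$ when $x^Th/y\le\frac12$, and at least $|x^Th|^p$ when $x^Th/y\le0$. Choose $x_j\in\mcX$ such that $|x_j|\to\infty$ and $x_j/|x_j|$ converges to a unit vector $e$.

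Given $i$, take $b\in(0,1)$ so small that $-be\in\mcX$ and $(|y|/(2b))^p\ge4\cdot2^{i^2}$. Put $z:=(-be,y)$. The optimal risk at the point mass on $z$ is zero. By consistency there and Markov's inequality, for some $m\ge\max(i,N)$ the output $h$ on $m$ copies of $z$ satisfies $e^Th/y<-1/(2b)$ with probability above $\frac12$. By Fatou's lemma, for all large $j$,
\[
\Pr\big(x_j^Th/y<-|x_j|/(2b)\big)>\tfrac12 .
\]
Fix such a $j$ with $q:=|x_j|^{-p}\le1/(2m)$. Let $D_i$ put mass $q$ on $(x_j,y)$ and the rest on $z$. A sample of size $m$ consists only of copies of $z$ with probability at least $\frac12$, and so
\[
L_m(D_i)\ge\frac14\,q\Big(\frac{|x_j||y|}{2b}\Big)^p\ge2^{i^2}.
\]
Monotonicity gives $L_n(D_i)\ge2^{i^2}$ whenever $N\le n\le i$.

Every $D_i$ has $\bbE|x|^p\le2$, so $D$ is admissible. The loss is nonnegative, and $D^{n+1}\ge2^{-i(n+1)}D_i^{n+1}$ as measures on the training set and the test point. Hence $L_n(D)\ge2^{i^2-i(n+1)}$ for $i\ge n\ge N$. Let $i\to\infty$.

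\paragraph{Variance problem.} Under every distribution with second moment $1$, the optimal risk is the same number $R^*$, and the excess risk of $\sigma$ is $f(\sigma):=\log\sigma+\frac1{2\sigma^2}-\frac12\ge0$. Given $i$, choose $b\in\mcZ\cap(0,1)$ so small that $f\ge4\cdot2^{i^2}$ on $(0,2b)$. At the point mass on $b$, the excess risk is $f(\sigma/b)$, which is at least $\log2-\frac12>0$ for $\sigma\ge2b$. So for some $m\ge\max(i,N)$, the output on $m$ copies of $b$ is below $2b$ with probability above $\frac12$.

Choose $z\in\mcZ$ with $|z|>1$ and $q:=(1-b^2)/(z^2-b^2)\le1/(2m)$. Let $D_i$ put mass $q$ on $z$ and the rest on $b$. Its second moment is $1$ and, as before, $L_n(D_i)-R^*\ge2^{i^2}$ for $N\le n\le i$. The mixture $D$ has second moment $1$ too, so $L_n(D)-R^*\ge2^{i^2-in}$ for $i\ge n\ge N$. Again let $i\to\infty$.\hfill$\square$

\subsection*{Corollaries \ref{cor:ridge} and \ref{cor:all}}

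In Corollary \ref{cor:ridge}, sufficiency is Theorem \ref{th:ridge}. Theorem \ref{th:fast} excludes $c=0$, $\alpha\ge\frac12$, and $\alpha\le0$. So let $c>0$, $0<\alpha<\frac12$, and $\mcX$ be unbounded. By \eqref{eq:point}, $\Areg$ is consistent at point masses with nonzero input. Comparing the objective with its value at $0$ gives $\lambda_n|\Areg(S_n)|^2\le\frac1n\sum_iy_i^2$. Admissible distributions have finite second moments, so their learning curves are finite. By Theorem \ref{th:all}, $\Areg$ is not weakly monotonic.

In Corollary \ref{cor:all}, necessity follows from Theorem \ref{th:all}, as an infinite learning curve contradicts consistency. Now let $|x|\le r$ on $\mcX$. For the squared loss, apply Theorem \ref{th:ridge} with $\alpha=\frac14$ and $c=16K_dr^2$. The absolute and the hinge loss satisfy $|\ell(z,h)-\ell(z,h')|\le r|h-h'|$, so Theorem \ref{th:knock} applies with $\mcH_0=\mathbb Q^d$. In the variance problem, the difference of two losses is an affine function of $z^2$ and thus bounded, so it applies with $\mcH_0$ the positive rationals. In these three cases the risk is continuous in the hypothesis, and its infimum over $\mcH_0$ equals $R_D^*$.\hfill$\square$

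\end{document}
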